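# Two Hop-Limit Thresholds for Cascades of Infection among Strategic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In La's model of interdependent security, agents protect themselves against infections that travel at most $K$ hops, whereas a cascade may travel without limit. We ask how large $K$ must be for selfish protection to stop cascades on every network. We consider finite undirected networks with symmetric, independent transmissions, protection that blocks transmission completely, and losses that add over attack paths. Let $\theta$ be the number of indirect attacks per direct attack that an agent tolerates before protecting itself. The worst cascade probability over all networks and Nash equilibria equals one for $K\le\theta/2$, is $O(\theta^{-1/2})$ for $K\ge\theta/2+1$, and vanishes exactly when $K\ge\theta$. As $\theta/K$ decreases to one, Erdős–Rényi contagion is asymptotically the worst case. A social planner needs only about $\sqrt{2\theta}$ hops.

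**Index Terms.** Cascade, hop limit, interdependent security, Nash equilibrium, percolation.

## I. Introduction

Agents usually choose their security measures with ordinary threats in mind, and ordinary infections are contained after a few hops. Occasionally one escapes detection and meets only the defenses that were bought against ordinary threats.

La [1] built this mismatch into a model of *interdependent security* (IDS). The agents' costs count infections that travel up to $K$ hops. The security of the network is measured by the *cascade probability* of an infection with no hop limit. In the examples of [1], this probability falls as $K$ grows. It is natural to ask whether some finite $K$ stops cascades regardless of the network, and how much protection a smaller $K$ provides.

We answer these questions on arbitrary networks in terms of a single cost parameter, the *tolerance* $\theta$. Our findings are as follows.

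1. Cascades are impossible at every Nash equilibrium (NE) of every network if and only if $K\ge\theta$.

2. Most of the benefit arrives abruptly at half that hop limit. The worst cascade probability is one for $K\le\theta/2$, but only $O(\theta^{-1/2})$ for $K\ge\theta/2+1$. Between the two thresholds it has exact order $(\theta-K)/K^2$, provided $\theta/K$ stays away from two.

3. As $\theta/K\downarrow1$, the worst cascade probability is asymptotic to $4(\theta-K)/(K(K+1))$, uniformly in $K$. Erdős–Rényi contagion attains this asymptotic value.

4. Reliable transmission shortens the required hop limit. If all transmission probabilities are at least $p$, then $K>\theta/(1+p)$ suffices at pure NEs.

5. At a social optimum, $K(K+3)/2>\theta_0$ suffices, where $\theta_0\le\theta$ is the tolerance without insurance. This threshold is sharp when protected agents suffer no losses.

The second finding is the main one, and the intuition for it is simple. The equilibrium condition forces an infection to grow slowly. A slowly growing infection is likely to survive only along chains of very reliable links. An agent inside such a chain is attacked from both sides, so it sees about $2K$ indirect attacks per direct attack.

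We make no assumption on degrees, degree correlations or clustering. We do assume that protected agents never transmit, as in the numerical examples of [1], and that agents know the network.

Section II reviews earlier work and Section III sets up the model. Section IV states the results, Section V evaluates the thresholds, and Section VI concludes. The proofs are in the appendices.

## II. Related literature

IDS games go back to Kunreuther and Heal [2]. Lelarge and Bolot [3] studied security investments on sparse random networks. La's population game [1] and its sequels [4], [5] group agents by degree and examine how the degree structure affects equilibria.

On a fixed graph, the closest models are the inoculation game of Aspnes, Chang and Yampolskiy [6] and its hop-limited extension by Kumar et al. [7]. In [6] agents pay for entire outbreaks, so the equilibrium condition bounds outbreak sizes directly. The subjects of [7] are the existence and efficiency of pure equilibria and the approximation of social optima. We know of no earlier result that determines which hop limits prevent unrestricted cascades on all networks.

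The standard bounds on outbreaks in general networks are spectral. Lemonnier, Scaman and Vayatis [8] use the spectral radius of the matrix with entries $-\log(1-p_{uv})$. Their bound already shows that Erdős–Rényi contagion is extremal when $K=1$ and all transmission probabilities tend to zero. See [9] for recent work on spectral thresholds, and [10], [11] for criteria based on the non-backtracking matrix.

The equilibrium condition does not imply these spectral criteria. For example, disjoint unprotected 4-cliques with certain transmission form an NE for $\theta=15$ and every $K$. Their non-backtracking spectral radius is two, and the matrix of [8] has infinite entries.

Our proofs borrow three ideas. The easy case $K>\theta$ is a finite-size argument in the manner of Hammersley [12]. Lemma 1 is a non-homogeneous form of the relative entropy method of Dewan and Muirhead [13] and Hutchcroft [14, Theorem 1.3]. Finally, we compare long and short paths by applying Jensen's inequality along a maximal-entropy chain [15], in the spirit of Friedland and Karlin [16] and of Alon, Hoory and Linial [17]. The threshold at $\theta/2$ comes from running this comparison in both directions from an edge, while discounting only the unreliable edges.

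## III. Model and problem formulation

Table I lists the main notation.

| Symbol | Meaning |
|---|---|
| $K$ | hop limit in the agents' costs |
| $p_{uv}$ | transmission probability of edge $uv$ |
| $q_v$ | probability that node $v$ is unprotected |
| $x_v$ | exposure of node $v$ |
| $\theta$, $c$ | tolerance, and $c=1+\theta$ |
| $S$ | size of an outbreak with no hop limit |
| $\Psi(K,\theta)$ | worst cascade probability at NEs |

*Table I. Notation.*

### A. Security game

A *network* is a finite simple undirected graph with node set $V$ and a probability $p_{uv}=p_{vu}\in(0,1]$ on each edge. The setting of [1] corresponds to $p_{uv}=\beta_{IA}\,p_U^i$ and $p_P^i=0$.

Each node chooses protection ($P$), no action ($N$) or insurance ($I$). Nodes randomize independently, and $q_v$ is the probability that $v$ does not choose $P$. Put $t_{uv}=p_{uv}q_v$.

A *path* $\gamma=(\gamma_0,\dots,\gamma_k)$ of length $|\gamma|=k\ge0$ is a sequence of distinct nodes in which consecutive nodes are adjacent. Its weight is $w(\gamma)=\prod_{i=1}^k t_{\gamma_{i-1}\gamma_i}$. Define

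$$x_v^{(k)}=\sum_{\gamma:\ \gamma_0=v,\ |\gamma|\le k}w(\gamma),\qquad x_v=x_v^{(K)},$$

where $K\ge1$ is an integer. Each node is attacked directly with probability $\tau$. Counting attacks separately along each path, node $v$ expects $\tau x_v$ attacks in total. We call $x_v$ its *exposure*. It does not depend on $q_v$.

The costs are those of [1]:

$$\begin{aligned}
C_P&=\tau x_vL_P+c_P,\qquad C_N=\tau x_vL_U,\\
C_I&=C_N+c_I-\min\{Cov_{\max},\ \xi_{\rm cov}(C_N-ded)^+\}.
\end{aligned}$$

Here $L_P$ and $L_U$ are the losses per attack with and without protection, and $c_P$ is the price of protection. The insurance policy has premium $c_I$, deductible $ded$, coverage level $\xi_{\rm cov}$ and cap $Cov_{\max}$.

As in [1], we assume $0\le L_P<(1-\xi_{\rm cov})L_U$. Then $\min(C_N,C_I)-C_P$ is strictly increasing in $x_v$ and has a unique zero $c$. We assume $c>1$ and call $\theta=c-1$ the *tolerance*. Without insurance, $c$ is replaced by

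$$c_0=1+\theta_0=\frac{c_P}{\tau(L_U-L_P)}\le c .$$

### B. Nash equilibria

A profile $q$ arises from an NE exactly when $q_v<1$ implies $x_v\ge c$, and

$$q_v>0\quad\text{implies}\quad x_v\le c. \tag{1}$$

A mixed NE exists by Nash's theorem, and $q\neq0$ at every NE because $c>1$. Our upper bounds at NEs use only (1). They therefore also hold for heterogeneous agents, with $\theta$ the largest tolerance.

### C. Cascades of infection

An outbreak starts at a uniformly chosen node, conditioned on that node being unprotected. The source is thus $v$ with probability $\mu_v=q_v/\sum_uq_u$. (In [1] the source is infected even if it is protected. Here the initial attack must succeed.)

Each edge $uv$ transmits with probability $p_{uv}$, independently. The infection spreads through unprotected nodes with no hop limit, and $S$ is the number of nodes infected. The *worst cascade probability* is

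$$\Psi(K,\theta)=\lim_{m\to\infty}\ \sup\ \mathbb P[S\ge m],$$

where the supremum is over all networks and all their NEs. We study three questions.

- **Q1.** For which hop limits is $\Psi=0$?
- **Q2.** How large is $\Psi$ for shorter hop limits, and which networks are worst?
- **Q3.** How much shorter can the hop limit be when a planner chooses the protection?

## IV. Main analytical results

Define $a$ and $\lambda>0$ by

$$\theta=(1+a)K=\lambda+\lambda^2+\dots+\lambda^K .$$

For $\lambda>1$, let $\zeta(\lambda)$ be the positive root of $\zeta=1-e^{-\lambda\zeta}$. This is the limiting cascade probability of an Erdős–Rényi graph with mean degree $\lambda$. Throughout, $C$ denotes an absolute constant.

### A. Nash equilibria

**Theorem 1.** *For every $K\ge1$ and $\theta>0$, the following hold.*

*(i) If $\theta\le K$, then $\Psi(K,\theta)=0$. If $\theta<K$, the supremum of $\mathbb E[S]$ over all networks and NEs is $1/(1-\lambda)$.*

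*(ii) If $K<\theta<2K$, then*

$$\frac{a}{4(K+1)}\le\zeta(\lambda)\le\Psi(K,\theta)\le\frac{Ca}{K\sqrt{1-a}}.$$

*(iii) If $\theta\ge2K$, then $\Psi(K,\theta)=1$.*

**Proof.** See Appendix B. ∎

Since $K\sqrt{1-a}=\sqrt{K(2K-\theta)}$, the theorem gives

$$\Psi(K,\theta)=1\ \text{ for }K\le\theta/2,\qquad \Psi(K,\theta)\le C/\sqrt\theta\ \text{ for }K\ge\theta/2+1 .$$

When $\theta$ is a large even integer, one additional hop therefore takes the worst cascade probability from one to nearly zero. This depends on transmission working in both directions. A directed ring with certain transmission has exposure only $K+1$, and every outbreak covers it.

Near the threshold $\theta=K$ we can identify the exact constant.

**Theorem 2.** *As $a\downarrow0$, uniformly in $K\ge1$,*

$$\Psi(K,(1+a)K)=(1+o(1))\,\zeta(\lambda)=(1+o(1))\,\frac{4a}{K+1}.$$

**Proof.** See Appendix C. ∎

The extremal networks in Theorem 2 have many weak links. If weak links are excluded, the threshold for pure NEs moves toward $\theta=2K$.

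**Theorem 3.** *Suppose $p_{uv}\ge p$ on every edge and $K\le\theta<(1+p)K$. Then every pure NE satisfies*

$$\mathbb E[S]\le CK/(p-a)^2 .$$

*Conversely, if $1/p$ is an integer and $\theta>(1+p)K$, the worst cascade probability over pure NEs of such networks is positive.*

**Proof.** See Appendix D. ∎

### B. Social optimum

Insurance payments are transfers. As in [1], the planner therefore assigns $P$ or $N$ to each node so as to minimize the sum of the costs. The planner's costs also have hop limit $K$.

**Theorem 4.** *If $\theta_0<K(K+3)/2$, then on every network, every social optimum that leaves some node unprotected satisfies*

$$\mathbb E[S]\le\frac{c_0}{1-\sqrt{c_0/\binom{K+2}{2}}}.$$

*If $\theta_0>K(K+3)/2$ and $L_P=0$, the worst cascade probability over social optima is positive.*

**Proof.** See Appendix E. ∎

A selfish node counts only the attack paths that end at it. The planner also counts those that start at it or pass through it. This is why the threshold becomes quadratic in $K$.

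## V. Numerical results

The first example of [1] uses $\tau=0.95$, $L_P=10$, $L_U=100$, $c_P=300$, $c_I=40$, $ded=20$, $\xi_{\rm cov}=0.8$ and $Cov_{\max}=500$. These values give $c=760/85.5$ and $c_0=300/85.5$. Table II lists the resulting thresholds, together with a case in which protection is more expensive.

| Costs | $\theta$ | $\Psi=1$ if | $\Psi=0$ if and only if | No cascade at optima if |
|---|---|---|---|---|
| [1], no insurance | 2.51 | $K=1$ | $K\ge3$ | $K\ge2$ |
| [1], with insurance | 7.89 | $K\le3$ | $K\ge8$ | $K\ge2$ |
| $c=c_0=101$ | 100 | $K\le50$ | $K\ge100$ | $K\ge13$ |

*Table II. Hop limits given by Theorems 1 and 4.*

With the costs of [1] and $K=3$, offering insurance raises the worst cascade probability from zero to one. The constant $C$ in our proof is large, so the upper bound in Theorem 1(ii) is informative only for large $K$ or small $a$.

## VI. Conclusions

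When protection blocks transmission completely, selfish defense against $K$-hop infections controls unrestricted cascades on every undirected network once $K$ is large enough. For large tolerance $\theta$, cascades become unlikely just beyond $K=\theta/2$. They become impossible at $K=\theta$, while a planner needs only about $\sqrt{2\theta_0}$ hops.

We do not know whether the factor $(1-a)^{-1/2}$ in Theorem 1 is optimal. We also leave open whether the planner has a second threshold, and what happens when protected nodes can transmit.

## Appendix A. Two tools

We delete the nodes with $q_v=0$. Then $x_v\le c$ for all $v$ at an NE, and

$$\mu_ut_{uv}=\mu_vt_{vu}. \tag{2}$$

Given $\eta>0$ and numbers $\nu_{uv}\in[0,1-t_{uv}]$, define the *discounted* weights $t'_{uv}=t_{uv}e^{-\eta\nu_{uv}}$. Let $w'(\gamma)$ be the corresponding path weight. Let $\nu(\gamma)$ be the value of $\nu$ on the last edge of $\gamma$, with $\nu(\gamma)=1$ if $|\gamma|=0$.

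### 1. Discounted paths bound the cascade probability

**Lemma 1.** *Let $\kappa=e^\eta-1-\eta$. For all $\sigma>0$ and $m\ge1$,*

$$\mathbb P[S\ge m]\le\frac{\kappa}{1-e^{-\sigma\kappa m}}\sum_\gamma\mu_{\gamma_0}w'(\gamma)\,(\nu(\gamma)+\sigma).$$

**Proof.** We first show that on each directed edge, for all $y\ge0$,

$$-\log(1-t+te^{-y})\le t'(y+\kappa\nu). \tag{3}$$

This is an equality if $t=1$. Otherwise put $z=\eta\nu$. By Jensen's inequality with weights $1-t'$ and $t'$, the left side is at most

$$t'y-t'z+(1-t')\log\frac{1-t'}{1-t}.$$

Apply $(1+x)\log(1+x)\le x+x^2/2$ with $x=(t-t')/(1-t)\ge0$. The last two terms then sum to at most

$$t'\Big(e^z-1-z+\frac{t}{1-t}(\cosh z-1)\Big)\le\frac{t'(e^z-1-z)}{1-t}\le\frac{t'\kappa\nu^2}{1-t}\le t'\kappa\nu .$$

This proves (3).

For a path $\gamma$ ending at $u$ and its one-step extensions $\gamma v$, define recursively

$$Y(\gamma)=\sigma\kappa+\sum_vY(\gamma,v),\qquad Y(\gamma,v)=t'_{uv}\big(Y(\gamma v)+\kappa\nu_{uv}\big).$$

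Explore the outbreak as follows. When a node is infected along the path $\gamma$, put all pairs $(\gamma,v)$ on a list. Remove pairs one at a time. If $v$ is not yet infected, test whether the edge transmits and $v$ is unprotected, and record only whether both hold.

Each test involves a fresh edge, and earlier failures at $v$ only lower the probability that $v$ is unprotected. So the removal of $(\gamma,v)$ infects a new node with conditional probability at most $t_{uv}$.

Let $\Phi$ be $\sigma\kappa$ times the number of infected nodes, plus the sum of $Y(\gamma,v)$ over the list. Each removal lowers $\Phi$ by $Y(\gamma,v)$, and a new infection raises it by $Y(\gamma v)$. By (3), $e^{-\Phi}$ is a submartingale. The exploration has boundedly many steps, so

$$1-\mathbb E e^{-\sigma\kappa S}\le\sum_v\mu_vY(v)\le\kappa\sum_\gamma\mu_{\gamma_0}w'(\gamma)(\nu(\gamma)+\sigma).$$

Markov's inequality completes the proof. ∎

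### 2. An auxiliary walk

Define a matrix $Q$ indexed by paths. From a path $\gamma$ ending at $u$ there are two kinds of transition:

- a *hop* to an extension $\gamma v$, with weight $t'_{uv}$;
- a *jump* to a one-node path $v$, with a weight $J(\gamma,v)\ge0$ to be chosen.

Suppose $Qy=y$ for a nonzero vector $y\ge0$. Then $Q(\gamma,\delta)y(\delta)/y(\gamma)$ is a stochastic matrix on $\{y>0\}$. Let $(\Gamma_n)_{n\in\mathbb Z}$ be a stationary chain with this matrix, and let $X_n$ be the last node of $\Gamma_n$. The *move* $M_n$ records $X_{n-1}$, $X_n$ and the kind of transition. Put

$$Q_n=Q(\Gamma_{n-1},\Gamma_n),\qquad \nu_n=\nu(\Gamma_n),\qquad \pi=\mathbb E\nu_0 .$$

Note that $\nu_n$ is a function of $M_n$, and equals one at jumps.

Any $|V|$ consecutive moves include a jump, so the moves up to time $n$ determine $\Gamma_n$. The moves therefore have the same entropy rate as the chain. This rate is $h=-\mathbb E\log Q_0$, because the terms $\log y$ cancel by stationarity. Writing $H$ for Shannon entropy, stationarity also gives

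$$H(M_{-k},\dots,M_{-1}\mid M_0)=H(M_1,\dots,M_k\mid M_0)\ge kh. \tag{4}$$

Give each move a positive forward weight $\omega_n$, determined by $(M_{n-1},M_n)$, and a positive backward weight $\bar\omega_n$, determined by $M_n$. For a hop from $u$ to $v$ we always take the undiscounted weights $\omega_n=t_{uv}$ and $\bar\omega_n=t_{vu}$. Define $F_0=B_0=1$ and

$$F_k=\frac{\omega_1\cdots\omega_k}{\mathbb P(M_1,\dots,M_k\mid M_0)},\qquad B_k=\frac{\bar\omega_{-1}\cdots\bar\omega_{-k}}{\mathbb P(M_{-1},\dots,M_{-k}\mid M_0)},$$

where the denominators are conditional probabilities of the observed moves. Thus $\mathbb E[F_k\mid M_0]$ is the total forward weight of the possible $k$-move continuations of $M_0$. The same holds for $B_k$ backward in time.

Let $F_k^\circ$ and $B_k^\circ$ equal $F_k$ and $B_k$ when their $k$ moves are all hops, and zero otherwise. If $M_0$ is a hop from $u$ to $v$, put $T=t_{uv}$ and $\bar T=t_{vu}$. If it is a jump, put $T=\bar T=0$.

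**Property P1.** By (4),

$$\mathbb E\log F_k\ge k\,\mathbb E\log(\omega_0/Q_0),\qquad \mathbb E\log B_k\ge k\,\mathbb E\log(\bar\omega_0/Q_0).$$

**Property P2.** If all exposures are at most $c$, then

$$\mathbb E\Big[\sum_{k=0}^{K}B_k^\circ+T\sum_{k=0}^{K-1}F_k^\circ\ \Big|\ M_0\Big]\le c,\qquad \mathbb E\Big[\sum_{k=0}^{K}F_k^\circ+\bar T\sum_{k=0}^{K-1}B_k^\circ\ \Big|\ M_0\Big]\le c .$$

To see this, let $M_0$ be a hop from $u$ to $v$, and recall that consecutive hops trace a path. In the first inequality, the first sum counts paths from $u$ that avoid $v$. The second term counts paths that begin with $u,v$. These are distinct terms of $x_u$. If $M_0$ is a jump, only the first sum remains, and it counts distinct paths from $X_{-1}$. The second inequality is the same argument at $X_0$.

## Appendix B. Proof of Theorem 1

### 1. The main estimate

**Lemma 2.** *Suppose all exposures are at most $c=K+1+aK$, where $0\le a<s\le1$. Choose*

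$$\eta=\frac{4s}{K},\qquad \nu_{uv}=\Big(1-\frac{t_{uv}}{s}\Big)^+,\qquad \sigma=\frac{s-a}{4},\qquad r(\gamma)=\max\{\nu(\gamma),\sigma\}.$$

*Then, with $\vartheta=(K+1)/(K+1+s(K-1))$,*

$$Z:=\sum_\gamma\mu_{\gamma_0}w'(\gamma)r(\gamma)\le21e^4K(s-a)^{-\vartheta}.$$

**Proof.** Take $J(\gamma,v)=r(\gamma)\mu_v/Z$. Let

$$y(\gamma)=\frac1{w'(\gamma)}\sum_{\delta\succeq\gamma}w'(\delta)r(\delta), \tag{5}$$

where $\delta\succeq\gamma$ means that $\gamma$ is an initial segment of the path $\delta$. Since $\sum_v\mu_vy(v)=Z$, the jumps contribute $r(\gamma)$ to $(Qy)(\gamma)$. The hops contribute the other terms of (5). Hence $Qy=y$.

Let $j$ be the probability that $M_0$ is a jump. Put $r_n=r(\Gamma_n)$, which is a function of $M_n$ and lies in $(0,1]$. Define $\epsilon_1,\epsilon_2\in(0,1/c)$ by

$$\frac{\epsilon_1c}{1-\epsilon_1c}=\frac12,\qquad\frac{\epsilon_2c}{1-\epsilon_2c}=\frac{(s-a)K}{2c}.$$

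For a jump from $u$ to $v$, take $\omega_n=\epsilon_1r_{n-1}\mu_v$ and $\bar\omega_n=\epsilon_2\mu_u$.

*Step 1: logarithmic means.* The ratio $\omega_n/Q_n$ equals $e^{\eta\nu_n}$ at a hop and $\epsilon_1Z$ at a jump. By (2), the ratio $\bar\omega_n\mu_{X_n}/(Q_n\mu_{X_{n-1}})$ equals $e^{\eta\nu_n}$ at a hop. It is at least $\epsilon_2Z$ at a jump. The terms $\log\mu$ cancel in expectation, so P1 gives

$$\mathbb E\log F_k\ge kg_1,\qquad\mathbb E\log B_k\ge kg_2,\qquad g_i:=\eta\pi+j\log(\epsilon_iZe^{-\eta}). \tag{6}$$

*Step 2: the equilibrium constraint.* Put $b=\sum_{k=0}^K\mathbb EB_k^\circ$ and $f=\sum_{k=0}^{K-1}\mathbb EF_k^\circ$. The choice of $\nu$ ensures $s\le T+s\nu_0$. Apply the first inequality of P2 to the part involving $T$. For the part involving $\nu_0$, the second inequality gives $\mathbb E[\sum_kF_k^\circ\mid M_0]\le c$. Hence

$$b+sf\le c+sc\pi. \tag{7}$$

*Step 3: the weight of jumps.* Split a continuation at its jumps. Consider one backward jump together with the hops that follow it in backward order. Its possible values have total weight at most $\epsilon_2\sum_u\mu_ux_u\le\epsilon_2c$. Summing over the number of jumps and using $b\le c$, we get

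$$\sum_{k=0}^K\mathbb EB_k\le b+\frac{(s-a)K}{2}.$$

In the forward direction, a first jump that follows $k$ hops contributes at most $\epsilon_1cr_k$, together with the hops after it. Each later jump contributes at most $\epsilon_1c$. Hence

$$\sum_{k=0}^{K-1}\mathbb EF_k\le f+\frac12\sum_{k=0}^{K-1}\mathbb E[r_kF_k].$$

Apply $x\ge1+\log x$ to $B_k$ and to $(1-r_k/2)F_k$. Using (6) and $\log(1-r_k/2)\ge-r_k\ge-\nu_k-\sigma$, we obtain

$$b\ge K+1+\binom{K+1}2g_2-\frac{(s-a)K}2,\qquad f\ge K+\binom K2g_1-K(\pi+\sigma). \tag{8}$$

*Step 4: conclusion.* Put $A=\binom{K+1}2+s\binom K2$, so that $\vartheta A=\binom{K+1}2$. Substituting (8) into (7) yields

$$jA\log\big(Ze^{-\eta}\epsilon_2^{\vartheta}\epsilon_1^{1-\vartheta}\big)\le-\frac{(s-a)K}{2}+sK\sigma+\pi\big(s(c+K)-A\eta\big).$$

We have

$$A\eta=2s\big(K+1+s(K-1)\big)\ge s(2K+1+sK)\ge s(c+K),$$

and $sK\sigma\le(s-a)K/4$. So the right side is negative, which forces $Z<e^\eta\epsilon_2^{-\vartheta}\epsilon_1^{\vartheta-1}$.

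Finally, $\eta\le4$ and $c\le3K$. The latter gives $1/\epsilon_1\le9K$ and $1/\epsilon_2\le21K/(s-a)$. ∎

### 2. Upper bounds

Apply Lemma 1 with the choices of Lemma 2. We have $\nu+\sigma\le2r$ and $\kappa\le e^4\eta^2/2$. Neither $\sigma$ nor $\kappa$ depends on the network, so letting $m\to\infty$ gives

$$\Psi(K,\theta)\le\frac{C's^2}{K(s-a)^{\vartheta}},\qquad0\le a<s\le1, \tag{9}$$

with $C'$ absolute. Recall that $\vartheta\le1$.

- If $a=0$, let $s\downarrow0$ to get $\Psi=0$.
- If $0<a\le1/2$, take $s=2a$ to get $\Psi\le4C'a/K$.
- If $1/2<a<1$, take $s=1$, so that $\vartheta=\frac12+\frac1{2K}$. When $1-a\ge K^{-2}$, we have $(1-a)^{-1/(2K)}\le K^{1/K}<2$, and (9) gives the upper bound in (ii). When $1-a<K^{-2}$, that bound exceeds one for $C\ge2$.

Now let $\theta<K$. Let $\chi=\max_v\sum_{\gamma:\gamma_0=v}w(\gamma)$, attained at $v$. Splitting the paths of length at least $k$ after their $k$-th edge gives

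$$\chi\le x_v^{(k-1)}+\big(x_v^{(k)}-x_v^{(k-1)}\big)\chi .$$

Equivalently, $x_v^{(k)}\ge1+(1-1/\chi)x_v^{(k-1)}$. By induction, $c\ge\sum_{k=0}^K(1-1/\chi)^k$, so $1-1/\chi\le\lambda<1$. A union bound gives $\mathbb E[S]\le\chi\le1/(1-\lambda)$, and hence $\Psi=0$.

### 3. Lower bounds

Take the complete graph on $n$ nodes with $p_{uv}=\lambda/n$ and no protection. This is an NE, because $x_v\le\sum_{k=0}^K\lambda^k=c$. As $n\to\infty$, $S$ converges in distribution to the total progeny of a Poisson$(\lambda)$ branching process [18]. For $\lambda<1$, Fatou's lemma shows that $1/(1-\lambda)$ is the supremum in (i). For $\lambda>1$, we obtain $\Psi\ge\zeta(\lambda)$.

Let $0<a<1$ and $z=\log\lambda$. The AM–GM inequality gives $e^{z(K+1)/2}\le1+a$. Also,

$$a=\frac1K\sum_{k=1}^K(e^{kz}-1)\le\frac{K+1}{2}\,ze^{Kz}.$$

Therefore

$$\frac{2a}{(K+1)(1+a)^2}\le z\le\frac{2a}{K+1}. \tag{10}$$

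The Poisson generating function has slope $\lambda(1-\zeta)\le1$ at its smallest fixed point. So $\zeta\ge1-e^{-z}\ge z/2\ge a/(4(K+1))$, which completes (ii).

For (iii), take a long unprotected ring with $p_{uv}=1$. Every exposure is $2K+1\le c$, and every outbreak covers the ring. ∎

## Appendix C. Proof of Theorem 2

We have $\zeta(\lambda)\sim2\log\lambda$ as $\lambda\downarrow1$. By (10), $\zeta(\lambda)\sim4a/(K+1)$ uniformly in $K$. It remains to prove the matching upper bound on $\Psi$.

Choose $\eta=4a/(K+1)$ and $\nu_{uv}=1-\max(t_{uv},t_{vu})$. Let $R(u,v)$ be the total discounted weight of the paths from $u$ to $v$, and let $\rho$ be the spectral radius of $R$. By (2) and the symmetry of $\nu$, the matrix $R$ is self-adjoint on $\ell^2(\mu)$. Hence $\sum_\gamma\mu_{\gamma_0}w'(\gamma)\le\rho$.

Lemma 1, with $m\to\infty$ and then $\sigma\downarrow0$, gives $\Psi\le\kappa\sup\rho$. Since $\kappa\sim\eta^2/2$, it suffices to prove

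$$\epsilon:=e^\eta/\rho\ge(1-o(1))\,\eta/2 \tag{11}$$

along every sequence of networks, NEs and hop limits with $a\to0$. We may assume $\epsilon\le\eta/2$, so that $\epsilon c\le4a\to0$.

Let $J(\gamma,v)=1/\rho$ if $v$ is the last node of $\gamma$, and zero otherwise. Let $\phi\ge0$ be a Perron eigenvector of $R$. Define $y$ by (5), with $r(\delta)$ replaced by the value of $\phi$ at the last node of $\delta$. Then $y(v)=\rho\phi(v)$, and $Qy=y$ follows as before. Give jumps the weights $\omega_n=\bar\omega_n=\epsilon$. By P1 and (2),

$$\mathbb E\log F_k\ge k\eta\pi,\qquad\mathbb E\log B_k\ge k\eta\pi. \tag{12}$$

*Step 1: the ratios are close to one.* Put $D=\sum_{k=0}^K\mathbb E[F_k-F_k^\circ]$. Splitting at jumps gives $D\le\epsilon c^2/(1-\epsilon c)=o(K)$. By P2,

$$\sum_{k=0}^K\mathbb EF_k\le c+D=K+1+o(K).$$

Together with (12), this gives $\sum_k\mathbb E[F_k-1-\log F_k]=o(K)$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $|x-1|\le\varepsilon+C_\varepsilon(x-1-\log x)$ for all $x>0$. The same reasoning applies backward in time, so

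$$\sum_{k=0}^K\mathbb E|F_k^\circ-1|=o(K),\qquad\sum_{k=0}^K\mathbb E|B_k^\circ-1|=o(K). \tag{13}$$

*Step 2: the walk uses weak links.* By P2 and (13), $K+1+K\,\mathbb ET\le c+o(K)$. So $\mathbb ET\to0$, and likewise $\mathbb E\bar T\to0$. Since $\nu_0\ge1-T-\bar T$, we have $\pi\to1$.

*Step 3: a sharp bound on $D$.* For $0\le i\le K$,

$$x^{(i)}_{X_0}+\mathbb E\Big[\sum_{k=i+1}^KF_k^\circ\ \Big|\ M_0\Big]\le x_{X_0}\le c .$$

By (13), $\mathbb Ex^{(i)}_{X_0}\le i+1+o(K)$, uniformly in $i$.

If the first jump follows $k$ hops, then at most $K-1-k$ moves remain, and they start at $X_k$. Using stationarity, (13) and $x^{(i)}_v\le c$, we get

$$D\le\frac{\epsilon}{1-\epsilon c}\sum_{k=0}^{K-1}\mathbb E\big[F_k^\circ\,x^{(K-1-k)}_{X_k}\big]\le(1+o(1))\,\epsilon\binom{K+1}2 .$$

*Step 4: conclusion.* By (12) and $x\ge1+\log x$,

$$K+1+\binom{K+1}2\eta\pi\le\sum_{k=0}^K\mathbb EF_k\le c+D .$$

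Since $c-K-1=aK=\binom{K+1}2\eta/2$, this gives $\eta\pi\le\eta/2+(1+o(1))\epsilon$. As $\pi\to1$, (11) follows. ∎

## Appendix D. Proof of Theorem 3

At a pure NE, $t_{uv}=p_{uv}\ge p$ between unprotected nodes. Apply Lemma 2 with $s=p$. Then $\nu_{uv}=0$ and $w'=w$, so

$$\mathbb E[S]\le\sum_\gamma\mu_{\gamma_0}w(\gamma)\le\frac Z\sigma\le\frac{84e^4K}{(p-a)^2}.$$

For the converse, the ring settles the case $p=1$. Otherwise let $d=1+1/p\ge3$. Take an unprotected $d$-regular graph with common transmission probability $p'>p$. Its exposures are at most

$$1+dp'\sum_{k=0}^{K-1}\big((d-1)p'\big)^k .$$

As $p'\downarrow p$, this tends to $1+(1+p)K<c$. We can therefore fix $p'>p$ such that the profile is an NE on every $d$-regular graph.

There are $d$-regular graphs of arbitrarily large girth [19]. For fixed $m$ and large enough girth, $\mathbb P[S\ge m]$ is at least the survival probability of percolation on the $d$-regular tree. That probability is positive because $(d-1)p'>1$. ∎

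## Appendix E. Proof of Theorem 4

Let $U\ne\emptyset$ be the unprotected set at an optimum. For $v\in U$, let $x_v^*\ge x_v$ be the total weight of the paths in $U$ that contain $v$ and have length at most $K$.

Protecting $v$ lowers its own losses by $\tau(L_U-L_P)x_v$. It also saves $\tau L_Uw(\gamma)$ for every other path $\gamma$ counted in $x_v^*$, and it raises no node's losses. Optimality therefore implies $x_v^*\le c_0$.

Put $Z=\sum_\gamma\mu_{\gamma_0}w(\gamma)\ge\mathbb E[S]$, where $\mu$ is uniform on $U$. We may assume $Z>c_0$. Use the auxiliary walk on $U$ with no discount and with $J(\gamma,v)=1/(Z|U|)$. Formula (5) with $r\equiv1$ gives $Qy=y$. In this case $Q_n$ is a function of $M_n$.

For $i+k\ge1$, consider the block $\mathcal M=(M_{1-i},\dots,M_k)$. Let $W_{ik}(v)$ be the sum of $Q_{1-i}\cdots Q_k$ over the possible values of this block with $X_0=v$. Put $W_{00}=1$. The block determines both $X_0$ and $X_{-i}$, and these have the same law. So by (4),

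$$H(\mathcal M\mid X_0)=H(\mathcal M\mid X_{-i})\ge H(\mathcal M\mid M_{-i})\ge(i+k)h .$$

Jensen's inequality now gives

$$\mathbb E\log W_{ik}(X_0)\ge H(\mathcal M\mid X_0)+(i+k)\,\mathbb E\log Q_0\ge0 .$$

Hence $\mathbb EW_{ik}(X_0)\ge1$.

Split each block with $i+k\le K$ at its jumps. The central piece is a path through $X_0$, and its possible values have total weight at most $c_0$. On either side, each jump together with the piece beyond it contributes a factor of at most $c_0/Z$. Thus

$$\binom{K+2}2\le\sum_{i+k\le K}\mathbb EW_{ik}(X_0)\le\frac{c_0}{(1-c_0/Z)^2}.$$

The hypothesis $\theta_0<K(K+3)/2$ says that $c_0<\binom{K+2}2$. Rearranging gives the stated bound.

For the converse, let $L_P=0$ and $c_0>\binom{K+2}2$. Choose $\lambda'>1$ with $\sum_{k=0}^K(k+1)(\lambda')^k<c_0$. On the unprotected complete graph with $p_{uv}=\lambda'/n$, every node has $x_v^*<c_0$. Protecting a nonempty set of nodes saves at most the sum of $\tau L_Ux_v^*$ over that set, which is less than the price of protecting it. So the unique optimum protects nobody, and its limiting cascade probability is $\zeta(\lambda')>0$. ∎

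## References

[1] R. J. La, "Interdependent security with strategic agents and cascades of infection," arXiv:1502.07414, 2015.

[2] H. Kunreuther and G. Heal, "Interdependent security," *J. Risk and Uncertainty*, vol. 26, 2003.

[3] M. Lelarge and J. Bolot, "A local mean field analysis of security investments in networks," arXiv:0803.3455, 2008.

[4] R. J. La, "Internalization of externalities in interdependent security: Large network cases," arXiv:1703.01380, 2017.

[5] R. J. La, "Effects of degree correlations in interdependent security: Good or bad?" arXiv:1704.00571, 2017.

[6] J. Aspnes, K. Chang and A. Yampolskiy, "Inoculation strategies for victims of viruses and the sum-of-squares partition problem," *J. Comput. Syst. Sci.*, vol. 72, 2006.

[7] V. S. A. Kumar, R. Rajaraman, Z. Sun and R. Sundaram, "Existence theorems and approximation algorithms for generalized network security games," *Proc. IEEE ICDCS*, 2010.

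[8] R. Lemonnier, K. Scaman and N. Vayatis, "Spectral bounds in random graphs applied to spreading phenomena and percolation," arXiv:1603.07970, 2016.

[9] M. Christoph, P. Morawski and Y. Wigderson, "The critical probability for percolation on finite graphs," arXiv:2608.19145, 2026.

[10] B. Karrer, M. E. J. Newman and L. Zdeborová, "Percolation on sparse networks," *Phys. Rev. Lett.*, vol. 113, 2014.

[11] K. E. Hamilton and L. P. Pryadko, "Algebraic bounds for heterogeneous site percolation on directed and undirected graphs," arXiv:1505.03963, 2015.

[12] J. M. Hammersley, "Percolation processes: Lower bounds for the critical probability," *Ann. Math. Statist.*, vol. 28, 1957.

[13] V. Dewan and S. Muirhead, "Upper bounds on the one-arm exponent for dependent percolation models," *Probab. Theory Related Fields*, vol. 185, 2023.

[14] T. Hutchcroft, "On the derivation of mean-field percolation critical exponents from the triangle condition," arXiv:2106.06400, 2021.

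[15] W. Parry, "Intrinsic Markov chains," *Trans. Amer. Math. Soc.*, vol. 112, 1964.

[16] S. Friedland and S. Karlin, "Some inequalities for the spectral radius of non-negative matrices and applications," *Duke Math. J.*, vol. 42, 1975.

[17] N. Alon, S. Hoory and N. Linial, "The Moore bound for irregular graphs," *Graphs Combin.*, vol. 18, 2002.

[18] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 1. Cambridge University Press, 2017.

[19] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, vol. 12, 1963.
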